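# On the Parallel Complexity of 15 Problems Related to 0/1-Integer Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** Schulz showed that 15 problems attached to a 0/1-polytope, among them optimization, augmentation, sensitivity analysis and separation, are polynomial-time equivalent. We ask which of these reductions can be carried out in parallel, by randomized oracle circuits of polynomial size and polylogarithmic depth. Assuming that P is not contained in randomized NC, and measuring inverse optimization in the ∞-norm, we settle this for every ordered pair of problems. The 15 problems fall into exactly eight classes, or exactly four if numbers are written in unary.

## 1 Introduction

Whoever can recognize an optimal solution of a linear 0/1-problem in polynomial time can also find one, compute its stability radius, and separate over the underlying polytope. Schulz [20] assembled 15 problems that are equivalent in this sense. His list extends the equivalence of optimization and separation [10], and that of optimization, evaluation and decision [17].

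Many of the reductions are long loops. Bit scaling, binary search, Newton's method and the ellipsoid method all need one oracle answer before they can pose the next question. Which of these loops are necessary? Put differently, if one of the 15 problems has a fast parallel algorithm, which of the others inherit one?

Under a standard assumption, we give a complete answer. Some loops can be replaced by a constant number of rounds of simultaneous queries. For instance, a yes/no test of optimality suffices to find an improving solution in this way, however large the costs are. Other loops cannot be removed:

- Decision does not yield evaluation.
- Optimization does not yield the stability radius of an optimal solution, or an augmentation of maximum mean.
- Maximum mean augmentation does not yield the tolerance of a single cost coefficient.
- Primal separation does not yield separation.

The first three statements are unconditional lower bounds for oracle algorithms, and they depend on costs being written in binary. The last one assumes that P is not contained in randomized NC. It comes from an explicit family of polytopes on which all nine problems that receive a feasible solution as input are in NC, while decision and separation are P-hard.

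Section 2 fixes the model. Section 3.1 states the classification, and Sections 3.2–3.4 prove it. Earlier work is discussed in Section 3.5, unary data in Section 3.6, and two consequences in Section 4.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ with $n\ge2$. As in [20], an instance is a set $X\subseteq\{0,1\}^n$ with a known point $x^0\in X$, every $c\in\mathbb Z^n$ is an admissible objective, and we minimize. We identify 0/1-vectors with sets. We write $e_i$ for unit vectors, $\mathbf 1_I$ for the incidence vector of $I$, and $\mathbf 1=\mathbf 1_N$. Numbers are written in binary unless stated otherwise.

We write $A\to B$ if an oracle for problem $A$ *solves problem $B$ in parallel*. This means that there is a logspace-uniform family of randomized circuits, of polynomial size and polylogarithmic depth and with oracle gates for $A$, with the following property. Given $n$, $x^0$, an input for $B$, and a number $t$ in unary, the circuit errs with probability at most $1/t$, for every $X$ and every oracle for $A$ on $X$.

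Oracle answers have polynomial length. A query that violates a premise of $A$, such as the feasibility of a given point, may be answered arbitrarily, as it would be by an actual circuit for $A$. The relation $\to$ is transitive. A *round* is a batch of simultaneous queries.

Let BPNC denote randomized NC with two-sided error.

**Assumption 1.** *P is not contained in BPNC.*

Under this assumption, $A\to B$ fails if there is a family of instances on which $A$ is in NC and $B$ is P-hard. Our families are indexed by Boolean circuits with gates $1,\dots,m$, each being either the constant 1 or the NOR of two earlier gates. We denote the gate values by $w_1,\dots,w_m$. Deciding whether $w_m=1$ is P-complete [8].

## 3 The 15 Problems in Parallel

### 3.1 List of Problems

Six problems do not receive a feasible solution as part of their input.

- **Optimization (OPT).** Given $c$, find an optimal solution.
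- **Evaluation (EVA).** Given $c$, find the optimal value.
- **Component determination (CD).** Given $c$ and $i$, decide whether some optimal solution has $x_i=1$.
- **Decision (DEC).** Given $c$ and $K$, decide whether $cx\le K$ for some $x\in X$.
- **Violation (VIOL).** Given $a$ and $\beta$, confirm that $ax\ge\beta$ on $X$, or return a point of $\operatorname{conv}X$ that violates this inequality.
- **Separation (SEP).** Given $z\in[0,1]^n$, confirm that $z\in\operatorname{conv}X$, or return $a$ with $ax<az$ on $X$.

Five problems receive a point $x\in X$.

- **Verification (VER).** Given $c$, decide whether $x$ is optimal.
- **Augmentation (AUG).** Given $c$, confirm that $x$ is optimal, or return a cheaper $y\in X$.
- **Maximum mean augmentation (MMA).** As AUG, but $y$ must maximize $c(x-y)/\|x-y\|_1$.
- **Inverse optimization (INV).** Given a rational $c$, find a vector $d$ closest to $c$ in the ∞-norm for which $x$ is optimal.
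- **Primal separation (PSEP).** Given $z\in[0,1]^n$, find an inequality that is valid for $X$, tight at $x$ and violated by $z$, or confirm that none exists.

Four problems receive $c$ and a point $x$ that is optimal for $c$.

- **Unit increment (INC).** Given $i$, find optimal solutions for $c+e_i$ and $c-e_i$.
- **Component negation (CN).** Given $i$, find a cheapest $y\in X$ with $y_i\ne x_i$, if there is one.
- **Postoptimality (POST).** Given $i$, find the largest integer $\rho$, possibly $\infty$, such that $x$ stays optimal when $c_i$ moves by at most $\rho$.
- **Simultaneous postoptimality (SPOST).** The same, when all $c_i$ with $i$ in a given set $I$ move independently. The answer is the stability radius, rounded down.

```
 {CD, EVA, OPT}           {SPOST}           {SEP}
     |         \          /      \            |
     v          v        v        v           v
 {DEC, VIOL}    {CN, POST}    {INV, MMA}    {PSEP}
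           \         |         /
            v        v        v
             {AUG, INC, VER}
```

**Fig. 1.** The eight classes. An arrow points from the oracle to the problem it solves.

**Theorem 1.** *Let $A$ and $B$ be among the 15 problems. If $B$ lies in the class of $A$, or in a class reachable from it in Figure 1, then $A\to B$, with a constant number of rounds. Under Assumption 1, $A\to B$ holds in no other case.*

### 3.2 Proof of Theorem 1: The Reductions

When a feasible solution is part of the input, we may assume that it is $0$, by replacing suitable coordinates $x_i$ with $1-x_i$. Put

$$r_I(c)=\min\left\{\frac{cy}{|y\cap I|}: y\in X,\ y\cap I\neq\emptyset\right\},\qquad r(c)=r_N(c),$$

with $\min\emptyset=\infty$. Lowering a cost coefficient can only harm the solution $0$, and raising one can only help it. This gives the following.

**Observation 2.** *Let $0\in X$.*

*(a) Suppose that $I=N$ or that $0$ is optimal for $c$. Then $0$ is optimal for $c-\rho\mathbf 1_I$ if and only if $\rho\le r_I(c)$.*

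*(b) SPOST asks for $\lfloor r_I(c)\rfloor$, POST for $r_{\{i\}}(c)$, and CN for a point attaining $r_{\{i\}}(c)$. If $r(c)<0$, then MMA asks for a point attaining $r(c)$. The optimal distance in INV is $\delta=\max\{0,-r(c)\}$, and $d=c+\delta\mathbf 1$ attains it.*

Our only use of randomness is an isolation lemma for ratios.

**Lemma 3.** *Let $\emptyset\neq\mathcal F\subseteq\{0,1\}^n$, $q:\mathcal F\to N$, $c\in\mathbb Z^n$ and $R\ge2$. Draw $g$ uniformly from $\{1,\dots,R\}^n$, and put $K=2n^3R$ and $\tilde c=Kc+g$. With probability at least $1-n/R$, the function $\tilde cy/q(y)$ has a unique minimizer $y^*$ on $\mathcal F$. In that case $y^*$ also minimizes $cy/q(y)$, and $y_i^*=1$ if and only if the minimum increases when $\tilde c$ is replaced by $\tilde c+e_i$.*

*Proof.* Fix all entries of $g$ except $g_i$. The minimum over the members with $y_i=1$ is strictly increasing in $g_i$, and the minimum over the others is constant. So they coincide for at most one value of $g_i$. Two distinct minimizers would force such a coincidence for some $i$, which proves the probability bound.

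Distinct values of $cy/q(y)$ differ by at least $1/n^2$, whereas $0\le gy/q(y)\le nR<K/n^2$. Hence $y^*$ minimizes $cy/q(y)$. The last assertion follows from uniqueness. □

We always take $R$ to be a sufficiently large polynomial in $t$ and the input size.

**Lemma 4.** *Each of $\{\mathrm{CD},\mathrm{EVA},\mathrm{OPT}\}$, $\{\mathrm{CN},\mathrm{POST}\}$ and $\{\mathrm{INV},\mathrm{MMA}\}$ consists of problems that solve each other in parallel. Moreover, $\mathrm{OPT}\to\mathrm{CN}$ and $\mathrm{SPOST}\to\mathrm{INV}$.*

*Proof.* Clearly OPT → EVA. Comparing the optimal values for $c$ and $c-e_i$ gives EVA → CD. By Lemma 3 with $q=1$, the objective $\tilde c$ has a unique optimal solution with high probability, and $n$ simultaneous CD queries reveal it.

Observation 2 gives CN → POST and MMA → INV. For the converses, we query $\tilde c$ and all $\tilde c+e_i$ and apply Lemma 3. The POST queries are valid because $\tilde c\ge Kc$. With INV, we first test whether $r(c)<0$. If so, then $r(c)\le-1/n$, so $r(\tilde c)$ and all $r(\tilde c+e_i)$ are negative as well, and INV reports them.

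Minimizing $c-(\|c\|_1+1)e_i$ solves CN. Finally, let $c$ be integral and $\mu=\|c\|_\infty$. The point $0$ is optimal for $2n^2(c+\mu\mathbf 1)$, and SPOST with $I=N$ returns $\lfloor 2n^2(r(c)+\mu)\rfloor$. This determines $r(c)$, whose denominator is at most $n$. □

The next two proofs use the rounded vectors $c^k=\lceil c/2^k\rceil$. They satisfy $c^k\ge c/2^k$ and $2c^{k+1}-c^k\in\{0,1\}^n$. If $2^\ell>\|c\|_\infty$, then $c^\ell\ge0$.

**Lemma 5.** *AUG, INC and VER solve each other in parallel, and $\mathrm{POST}\to\mathrm{VER}$.*

*Proof.* Suppose that $0$ is optimal for $c$. Then it is optimal for $c+e_i$, and the optimal value for $c-e_i$ is $0$ or $-1$. Hence AUG → INC.

If $0$ is optimal for $d$, either an INC or a POST oracle tells us whether it is optimal for $d-e_i$. To verify $0$ for $c$, list the objectives that lead from $c^\ell$ to $c^0=c$ by repeatedly doubling $c^{k+1}$ and descending to $c^k$ in unit decrements. Test all decrements simultaneously.

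Every listed vector dominates a positive multiple of $c$. So if $0$ is optimal for $c$, all queries are valid and all tests succeed. Otherwise, the first decrement that destroys optimality is a valid query, and its test fails. Thus INC → VER and POST → VER.

For VER → AUG, suppose that $0$ is not optimal for $c$. In one round, find the largest $k<\ell$ for which $0$ is not optimal for $c^k$. Since $c^k\ge2c^{k+1}-\mathbf 1$, we have $-1\le r(c^k)<0$.

Apply Lemma 3 to $c^k$. The $n+1$ ratios that it requires lie in $[-K,0]$ and have denominators at most $n$. By Observation 2(a), we can find them by testing all such fractions simultaneously. This yields $y$ with $c^ky<0$, and hence $cy<0$. □

**Lemma 6.** *DEC and VIOL solve each other in parallel.*

*Proof.* Only DEC → VIOL needs an argument. Let $2^\ell>\|a\|_\infty+|\beta|$. Find all $k\le\ell$ for which some $x\in X$ has $a^kx<\beta/2^k$. If $k=0$ is not among them, the inequality is valid.

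Otherwise, take the largest such $k$. Then $a^kx\ge\beta/2^k-n$ on $X$. For $k<\ell$ this follows from $a^k\ge2a^{k+1}-\mathbf 1$, and for $k=\ell$ from $a^\ell\ge0$. So the optimal values that Lemma 3 requires for $a^k$ lie in a known interval of polynomial length. One round of DEC queries finds them. We obtain an optimal solution $y$ for $a^k$, and $ay\le2^ka^ky<\beta$. □

**Lemma 7.** $\mathrm{SEP}\to\mathrm{PSEP}$.

*Proof.* Query $\bar z=z/(n+1)$. If $\bar z\in\operatorname{conv}X$, then $z$ violates no valid inequality that is tight at $0$. Otherwise we receive $a$ with $ax<\tau:=a\bar z$ on $X$, and $\tau>0$ because $0\in X$. Put $a'=a-\tau\mathbf 1$. Then $a'x<0$ on $X\setminus\{0\}$, while $a'\bar z=\tau(1-\|\bar z\|_1)>0$. So $a'x\le0$, scaled to integers, is the desired inequality. □

The remaining arrows, OPT → DEC → VER, MMA → VER and SPOST → POST, are immediate. This proves the first half of Theorem 1.

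For the second half, it suffices to refute the following eight relations:

$$\begin{gathered}
\mathrm{SEP}\to\mathrm{VER},\quad \mathrm{OPT}\to\mathrm{PSEP},\quad \mathrm{SPOST}\to\mathrm{PSEP},\quad \mathrm{SPOST}\to\mathrm{DEC},\quad \mathrm{PSEP}\to\mathrm{SEP},\\
\mathrm{DEC}\to\mathrm{POST},\quad \mathrm{OPT}\to\mathrm{MMA},\quad \mathrm{MMA}\to\mathrm{POST}.
\end{gathered}\tag{1}$$

Indeed, if $B$ is not reachable from $A$ in Figure 1, then (1) contains a relation $U\to V$ such that $A$ is reachable from $U$ and $V$ is reachable from $B$. Section 3.3 treats the first line of (1), and Section 3.4 the second.

### 3.3 Proof of Theorem 1: Explicit Polytopes

All instances in this section have $x^0=0$. We begin with two short examples.

**Lemma 8.** *There is a family of instances on which SEP is in NC and VER is P-hard.*

*Proof.* Let $X=\{0,(1,w)\}$, with coordinates $0,\dots,m$. Impose $0\le x_0\le1$, and $x_g=x_0$ for each constant gate $g$. For a gate $g=\mathrm{NOR}(a,b)$, impose

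$$\max\{0,\ x_0-x_a-x_b\}\le x_g\le\min\{x_0-x_a,\ x_0-x_b\}.$$

By induction over the gates, these linear inequalities force $x=x_0(1,w)$. They therefore describe $\operatorname{conv}X$, and checking them solves SEP. The point $0$ is optimal for $-e_m$ if and only if $w_m=0$. □

**Lemma 9.** *There is a family of instances on which PSEP is P-hard and all problems other than PSEP and SEP are in NC.*

*Proof.* For each gate $g$, introduce nonnegative variables with $t_g^0+t_g^1=1$. Require $t_g^1=1$ for constant gates and for $g=m$. For each gate $g=\mathrm{NOR}(a,b)$, introduce four further nonnegative variables $p_{00},p_{01},p_{10},p_{11}$, and require

$$p_{\sigma0}+p_{\sigma1}+t_a^{1-\sigma}=1,\qquad p_{0\sigma}+p_{1\sigma}+t_b^{1-\sigma}=1\quad(\sigma=0,1),\qquad p_{00}+t_g^0=1.$$

By induction, $p$ is the indicator of $(w_a,w_b)$, and $t^1_g=w_g$. We thus have a system $A\lambda=\mathbf 1$, $\lambda\ge0$, with a 0/1-matrix $A$, that is solvable if and only if $w_m=1$.

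Let $X$ consist of $0$ and the columns of $A$. By Farkas' lemma, PSEP with $x=0$ and $z=\mathbf 1$ decides solvability. The other 13 problems are solved by inspecting the explicit list $X$, using Observation 2. □

The third example spreads the computation over the layers of a polytope, so that each vertex sees only one step ahead. Let $\alpha=(m+2)^2$ and $M=\alpha(m+1)+1$. The ground set consists of blocks $B_1,\dots,B_m$ of size $M$. For $0\le j\le m+1$, put

$$b_{jp}=j(m+1-j)+\begin{cases}w_p&\text{if }p\le j,\\0&\text{otherwise,}\end{cases}$$

$$Y_j=\{y:\ |y\cap B_p|\in\{\alpha j-b_{jp},\ \alpha j+b_{jp}\}\text{ for all }p\}.$$

Note that $Y_0=\{0\}$, that $b_{jp}<\alpha/2$, and that $b_{jp}$ is concave in $j$. Let $X=Y_0\cup\dots\cup Y_{m+w_m}$.

For $x\in Y_j$, let $Z(x)=X\cap(Y_{j-1}\cup Y_j\cup Y_{j+1})$, omitting undefined layers. The block weights of $x$ reveal $j$ and all $w_p$ with $p\le j$. Evaluating at most one more gate then gives a description of $Z(x)$.

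**Lemma 10.** *A point $x\in X$ is optimal over $X$ if and only if it is optimal over $Z(x)$.*

*Proof.* We show that $\min\{cy:y\in Y_j\}$ is a convex function of $j$, which implies the claim. This minimum is a sum over the blocks, so consider one block $p$. Let $T(k)$ be the sum of its $k$ smallest costs. The function $T$ is convex.

Let $k^-$ and $k^+$ be optimal weights for layers $j-1$ and $j+1$, and let $L\le U$ be the weights allowed in layer $j$. We have $k^-<L\le U<k^+$. By concavity of $b_{jp}$, the midpoint $\bar k=(k^-+k^+)/2$ lies in $[L,U]$. Let $\phi$ be the affine function that agrees with $T$ at $k^-$ and $k^+$. Then

$$\min\{T(L),T(U)\}\le\min\{\phi(L),\phi(U)\}\le\phi(\bar k)=\tfrac12\bigl(T(k^-)+T(k^+)\bigr).\qquad\square$$

**Lemma 11.** *On this family, DEC and SEP are P-hard. The nine problems that receive a feasible solution are in NC, and AUG is in logspace-uniform $\mathrm{TC}^0$.*

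*Proof.* Let $z=(\alpha(m+1)/M)\mathbf 1$. If $w_m=1$, then $z\in\operatorname{conv}Y_{m+1}$. If $w_m=0$, then $|y|<\|z\|_1$ for all $y\in X$. Hence both SEP at $z$, and DEC with $c=-\mathbf 1$ and $K=-m\alpha(m+1)$, decide $w_m$.

Optimizing over a layer requires only sorting and iterated addition, which are in $\mathrm{TC}^0$ [3]. By Lemma 10, this solves AUG, and hence VER and INC.

By Lemma 10 and Observation 2(a), the ratios needed for CN, POST, SPOST, MMA and INV are the same for $Z(x)$ as for $X$. To compute them with their minimizers, fix a layer and a set $I$. For each block and each $k$, we find the cheapest way to reach an allowed weight while flipping exactly $k$ coordinates of $I$. To do so, split the block into four parts according to $x$ and $I$, try all numbers of flips in each part, and take the cheapest flips. We then combine the blocks by $(\min,+)$-convolutions over $k$ along a balanced binary tree. All of this is in NC.

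It remains to treat PSEP. Let $C$ be the cone generated by $X-x$. By Lemma 10, it is also generated by $Z(x)-x$. We must confirm that $v=z-x$ lies in $C$, or find a homogeneous inequality that holds on $C$ and is violated by $v$.

Let $\Delta_k$ be the convex hull of the 0/1-vectors of weight $k$ on a block. The convex hull of a layer is a product over the blocks. Therefore $v\in C$ if and only if there are

- multipliers $\lambda_i\ge0$ for the at most three layers of $Z(x)$, and
- multipliers $\mu_{pk}\ge0$ for the at most six weights $k$ that these layers allow in block $p$,

such that the following holds in every block $p$. The $\mu_{pk}$ belonging to layer $i$ sum to $\lambda_i$, and the restriction of $v+(\sum_i\lambda_i)x$ to $B_p$ lies in $\sum_k\mu_{pk}\Delta_k$.

Now $\Delta_k$ is the base polytope of the submodular function $S\mapsto\min\{|S|,k\}$. The base polytope of a sum of submodular functions is the Minkowski sum of their base polytopes [19, Chapter 44]. So the last condition reads

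$$v(S)+\Bigl(\sum_i\lambda_i\Bigr)|S\cap x|\le\sum_k\mu_{pk}\min\{|S|,k\}\quad\text{for all }S\subseteq B_p,\tag{2}$$

with equality for $S=B_p$. For the given $v$, it suffices to keep one set $S$ for each pair $(|S\cap x|,|S\setminus x|)$, namely one that maximizes $v(S)$. These sets are found by sorting.

Fix these sets and regard $v$ as a vector of variables. Remove the $\mu_{pk}$ by Fourier–Motzkin elimination, in all blocks at once, and then remove the $\lambda_i$. This takes at most nine successive eliminations, so it runs in NC and produces polynomially many homogeneous inequalities in $v$. They all hold on $C$, and the given $v$ satisfies them only if it belongs to $C$. □

Under Assumption 1, Lemmata 8, 9 and 11 refute the first line of (1).

### 3.4 Proof of Theorem 1: Lower Bounds on Rounds

The bounds in this section are unconditional. They apply to randomized algorithms that make polynomially many queries, succeed with probability at least $2/3$, and may compute without limit between rounds.

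**Lemma 12.** *Solving POST with a DEC oracle requires $\Omega(n/\log n)$ rounds.*

*Proof.* Let $\operatorname{val}(y)$ be the number with binary digits $y\in\{0,1\}^{n-1}$. Choose $\tau$ uniformly from $\{0,\dots,2^{n-1}-1\}$, and let $X=\{0\}\cup\{(1,y):\operatorname{val}(y)\ge\tau\}$. For the objective $\operatorname{val}$, POST at $x=0$ in the first coordinate returns $\tau$.

A DEC query either has a fixed answer or compares $\tau$ with a number determined by the query. So a round of $Q$ queries has at most $Q+1$ outcomes. For fixed random bits, $T$ rounds succeed with probability at most $(Q+1)^T/2^{n-1}$. □

The last two relations are harder to refute, because their oracles return exact maximizers. We use random layers that become sparser with depth. Even a query aimed at the right block weights will then find a slightly better point in a shallow layer, unless its coefficients already encode a hidden string. From here to the end of the section, we maximize.

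**The instances.** Let $m$ be large, and put

$$W=(m+1)m^3,\qquad M=2(m+1)m^6,\qquad n=(m+1)M+1.$$

Thus $W^2=(m+1)M/2$ and $n=\Theta(m^8)$. The ground set consists of blocks $B_0,\dots,B_m$ of size $M$ and one element $*$. Define

$$s(y)=|y|/W,\qquad u_i(y)=|y\cap B_i|-(M/2)\,y_*\quad(1\le i\le m).$$

Fix $\theta\in\{0,1\}$, and let $a\in\{0,1\}^m$. For $1\le j\le m+1$, put $R_j=2W+4(m+1-j)$. Let $\Omega_j$ consist of all $y$ with $y_*=1$ for which $s$ is an integer with $|s-W|\le m+1-j$, and

$$u_i=a_is^\theta\ \ (i<j),\qquad u_j=a_js^\theta-1\ \ (\text{if }j\le m),\qquad |u_i|\le R_j\ \ (i>j).$$

These layers are disjoint, and $\Omega_j$ depends only on $a_1,\dots,a_j$. All their block weights are within $O(m^5)$ of $M/2$.

Choose $a$ uniformly at random. Let $X$ contain $x^0=0$ and, independently, each point of $\Omega_j$ with probability

$$p_j=2^{-n}H^{m+2-j},\qquad\text{where }H=n^{4mW}.$$

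Note that $\log H^{m+1}=O(m^6\log m)=o(M)$. Let $X_j$ consist of $0$ and the points of $X$ in the first $j$ layers.

In $\Omega_{m+1}$, the block weights deviate from $M/2$ by at most $2mW+1$ in total. Since $\binom M{M/2\pm d}\ge2^Mn^{-d-1}$, we get $|\Omega_{m+1}|\ge2^nn^{-3mW}$. Hence $X$ meets $\Omega_{m+1}$ with probability $1-o(1)$.

Put $\psi(y)=\sum_in^{m-i}u_i(y)$ and $\tau=\sum_in^{m-i}a_i$. All points of the layers satisfy $|u_i-a_is^\theta|<n$. Consequently $\psi(y)\le\tau s(y)^\theta$ on the layers, with equality exactly on $\Omega_{m+1}$. If $X$ meets $\Omega_{m+1}$, the following answers therefore reveal $a$.

- For $\theta=1$, MMA at $0$ with objective $\psi(y)+|y|$ returns a point of $\Omega_{m+1}$.
- For $\theta=0$, POST at $0$ with objective $\psi(y)-n^my_*$ and index $*$ returns $n^m-\tau$.

**The oracles.** For $\theta=1$, the algorithm has an OPT oracle. We associate with a query $c$ the function $F(y)=cy$ and, for notational convenience, the point $x=0$.

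For $\theta=0$, it has an MMA oracle. We associate with a query $(x,c)$ the function $F(y)=c(y-x)/\|y-x\|_1$, defined for $y\ne x$. We may assume that $x=0$ or that $x$ has at least $M/4$ ones and $M/4$ zeros in $B_0$. Any other $x$ is infeasible and receives a fixed answer.

In both cases the oracle returns a maximizer of $F$, preferring $0$, then lower layers, and then breaking ties lexicographically. The MMA oracle declares $x$ optimal if $F$ has no positive value. The answers for $X$ and for $X_j$ can thus differ only if some point of $X\setminus X_j$ is strictly better than all points of $X_j$.

Fix a query. Split each block into two *parts* according to $x$. Sort each part with at least $M/4$ elements by decreasing $c$, and divide it into an upper and a lower half. The *pivot* of such a part is the last element of its upper half. Call $y$ *typical* if it has at least $2W$ ones and $2W$ zeros in each of these halves.

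There are at most $4(m+1)$ halves, each with at least $M/9$ elements. By Hoeffding's inequality, the number of atypical points is at most

$$8(m+1)e^{-M/72}\,2^n\le2^{n-M/100}.\tag{3}$$

A typical point has distance more than $2W$ from $x$.

Let $0\le j_0<j<m$. A typical point $y$ in a layer deeper than $j$ is *exposed* if there is no $y^*\in\Omega_{j_0+1}\cup\dots\cup\Omega_j$ with $\|y^*-y\|_1\le2W$ and $F(y^*)\ge F(y)$. This notion depends on the query and on $a$, but not on the sample $X$. Put $L_0=\lceil\log_2n\rceil+2$.

**Lemma 13.** *Fix the query and $a_1,\dots,a_{j_0}$. All strings $a$ for which an exposed point exists agree in their first $j-L_0$ bits.*

*Proof.* Let $y$ be exposed. For an OPT query, put $f=c$. For an MMA query, put $\lambda=F(y)$ and $f_e=c_e-\lambda(1-2x_e)$, so that $f(y-x)=0$. In both cases, for $y^*\neq x$, we have $F(y^*)\ge F(y)$ if and only if $fy^*\ge fy$. Within each part, $f$ and $c$ order the elements in the same way.

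Let $\gamma_p$ be the $f$-value of the pivot of the larger part of $B_p$, with ties broken in a fixed way. Define $g_0=W\gamma_0$, $g_i=\gamma_i-\gamma_0$ for $i\ge1$, and

$$\operatorname{loss}(y)=\sum_p\Bigl(\sum_{e\in B_p\setminus y}(f_e-\gamma_p)^++\sum_{e\in B_p\cap y}(\gamma_p-f_e)^+\Bigr).$$

For any $y,y'$ containing $*$, a direct calculation gives

$$f(y-y')=g_0(s-s')+\sum_{i\ge1}g_i(u_i-u_i')-\operatorname{loss}(y)+\operatorname{loss}(y').\tag{4}$$

*Step 1: what exposure implies.* Choose $j_0<i\le j$, an index $l>i$, and signs $\delta,\eta\in\{-1,1\}$. We change $s$ by $\delta$ and each $u_h$ with $h\le i$ by $\theta a_h\delta$. We then lower $u_i$ by one and change $u_l$ by $4\eta$. Since $y$ lies in a layer deeper than $i$, any point with these new values lies in $\Omega_i$.

We realize them as follows. If $\operatorname{loss}(y)>0$, first flip an element that contributes most to the loss. Then correct each block weight within the larger part of the block, by adding elements of its upper half or removing elements of its lower half. Typicality provides enough elements other than the one flipped first.

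The resulting point $y^*$ differs from $y$ in at most $W+2m+12\le2W$ coordinates. The first flip reduces the loss by at least $\operatorname{loss}(y)/n$, and no other flip increases it. By (4),

$$fy^*-fy\ge\delta\Bigl(g_0+\theta\sum_{h\le i}a_hg_h\Bigr)-g_i+4\eta g_l+\operatorname{loss}(y)/n.$$

The left-hand side is negative for all choices of signs. Thus

$$g_i>\Bigl|g_0+\theta\sum_{h\le i}a_hg_h\Bigr|+4|g_l|+\operatorname{loss}(y)/n\qquad(j_0<i\le j,\ l>i).\tag{5}$$

In particular, $g_{j_0+1},\dots,g_j$ are positive and decrease by a factor of at least 4 at each step.

*Step 2: comparing two strings.* Let $y$ be exposed for $a$, and $y'$ for $a'$. We use primes for the quantities belonging to $y'$, and assume that $G:=g_j\ge g_j'$. We claim that

$$\Bigl|\sum_{j_0<i\le j}(a_i-a_i')g_i\Bigr|\le4n^2G.\tag{6}$$

For an OPT query, we have $\theta=1$ and $g=g'$. So (5) with $i=j$ bounds the left-hand side by $2G$.

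For an MMA query, we have $\theta=0$. We first show that $|\lambda-\lambda'|\le nG$.

If $x=0$, then $g_0-g_0'=W(\lambda'-\lambda)$, and $|g_0|,|g_0'|<G$ by (5). This gives the bound.

Otherwise, let $e^0$ and $e^1$ be the pivots of the parts of $B_0$ on which $x$ is 0 and 1. One of them has $f$-value $\gamma_0$. Call the other one $e$. If $f_e>\gamma_0$, then $y$ misses an element of the upper half of the part of $e$. If $f_e<\gamma_0$, it contains an element of the lower half. In either case $|f_e-\gamma_0|\le\operatorname{loss}(y)$, that is,

$$|c_{e^0}-c_{e^1}-2\lambda|\le\operatorname{loss}(y)<nG.$$

The same inequality holds for $\lambda'$ and $y'$, and the bound follows.

Now $\|f-f'\|_\infty\le nG$ and $f(y-x)=f'(y'-x)=0$, so $|f(y-y')|\le n^2G$. With respect to $f$, the loss of $y$ is at most $nG$, and that of $y'$ is at most $nG+2n^2G$. By (5), we also have

$$|g_0(s-s')|\le2mG,\qquad\sum_{i>j}|g_i(u_i-u_i')|\le mR_1G\le nG.$$

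Finally, $u_i-u_i'=a_i-a_i'$ for $i\le j$. Substituting these bounds into (4) proves (6).

If $a$ and $a'$ first differed at some $i\le j-L_0$, the left-hand side of (6) would be at least $\frac23g_i\ge\frac23\,4^{L_0}G>4n^2G$. This is a contradiction. □

**Lemma 14.** *Solving MMA with an OPT oracle requires $\Omega(n^{1/8}/\log n)$ rounds. So does solving POST with an MMA oracle.*

*Proof.* Consider a query that is determined by $a_1,\dots,a_{j_0}$, by $X_{j_0}$, and by the algorithm's random bits. Condition on this information, and let $j_0+L_0\le j<m$. We bound the probability that the answers for $X$ and $X_j$ differ.

By Lemma 13, an exposed point exists with probability at most $2^{-(j-j_0-L_0)}$. By (3), the expected number of atypical points in $X\setminus X_j$ is at most $H^{m+1}2^{-M/100}\le n^{-W}$.

Now condition on $a$ as well. List the typical, unexposed points of the layers deeper than $j$ as $y^1,y^2,\dots$, by nonincreasing $F$. Each has a partner $y^*$ in layers $j_0+1,\dots,j$, within distance $2W$ and at least as good. No point is the partner of more than $\Lambda=n^{3W}$ of them.

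Hence these layers contain at least $k/\Lambda$ points that are at least as good as $y^k$. Each of them belongs to $X$ independently with probability at least $p_j$. The probability that some $y^k$ lies in $X$ and is better than all points of $X_j$ is therefore at most

$$\sum_{k\ge1}p_{j+1}e^{-p_jk/\Lambda}\le\frac{\Lambda p_{j+1}}{p_j}=\frac\Lambda H\le n^{-W}.$$

Altogether, the two answers differ with probability at most $2^{-(j-j_0-L_0)}+2n^{-W}$.

Suppose an algorithm makes $Q$ queries in $T$ rounds. Put $L=L_0+\lceil\log_2Q\rceil+4$, and assume that $TL<m$. Simulate the algorithm, answering round $k$ with the oracle for $X_{kL}$. The bound above applies to every query of round $k$, with $j_0=(k-1)L$ and $j=kL$.

So the simulation agrees with the true run except with probability $1/16+o(1)$. But the simulated output is independent of $a_m$, whereas a correct output reveals $a_m$ whenever $X$ meets $\Omega_{m+1}$. The success probability is thus at most $1/2+1/16+o(1)<2/3$. It follows that $T\ge m/L=\Omega(n^{1/8}/\log n)$. □

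Lemmata 12 and 14 refute the second line of (1). This completes the proof of Theorem 1.

### 3.5 Notes and References

The list of problems and its sequential theory are due to Schulz [20], building on [1, 2, 6, 9, 10, 18, 21]. The description of tolerances by ratios in Observation 2 goes back to [2, 18]. The steps EVA → CD and AUG → INC are taken from [20].

The rounding in Lemmata 5 and 6 is the bit scaling of [9, 21]. Rounding in favor of the given solution is what allows all phases to be checked at once. Lemma 7 uses the shrinking step of [20, Lemma 16], followed by a correction that makes the returned inequality both valid and tight.

Lemma 3 is the isolation lemma of Mulmuley, Vazirani and Vazirani [15], whose proof applies to ratios unchanged. For a deterministic parallel reduction from search to decision in the case of matroid intersection, see Ghosh, Gurjar and Raj [7].

The closest earlier result that we know is the polynomial lower bound of Karp, Upfal and Wigderson [11] on the number of rounds needed to find a basis of a matroid with an independence oracle. See [12] for recent work in that model. One round of independence queries solves augmentation for a matroid, so their bound already refutes AUG → OPT. It cannot distinguish primal separation from separation through Lemma 7 alone, and it does not concern oracles that optimize. The lower bounds in [4, 13] are for particular sequential scaling methods.

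Lemmata 8 and 9 adapt familiar P-hardness proofs for linear programming [5, 8], convex hull membership [14] and positive linear programming [23]. Lemma 12 embeds the standard bound for parallel searching [22]. Revealing a random instance level by level, as in Lemma 14, follows [11] and Nemirovski [16]. The main work of this paper lies in the constructions behind Lemmata 10–11 and 13–14.

### 3.6 Large vs. Small Numbers

The hard inputs of Section 3.4 use very large costs, and this is unavoidable. Let us require all numbers in inputs and queries to be written in unary, with a common denominator for each rational vector.

**Corollary 15.** *For unary data and under Assumption 1, there are exactly four classes:*

$$\mathcal G=\{\mathrm{CD},\mathrm{DEC},\mathrm{EVA},\mathrm{OPT},\mathrm{VIOL}\},\qquad\{\mathrm{SEP}\},\qquad\{\mathrm{PSEP}\},$$

$$\mathcal L=\{\mathrm{AUG},\mathrm{CN},\mathrm{INC},\mathrm{INV},\mathrm{MMA},\mathrm{POST},\mathrm{SPOST},\mathrm{VER}\}.$$

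*The only relations between different classes are $\mathcal G\to\mathcal L$ and $\mathrm{SEP}\to\mathrm{PSEP}$.*

*Proof.* The reductions of Section 3.2 keep numbers polynomially bounded. In addition, DEC → EVA by testing all possible values at once. Likewise, VER → SPOST by testing $\rho=0,\dots,\|c\|_1+1$ in Observation 2(a); success of the last test means that the answer is $\infty$. The hard inputs in Lemmata 8, 9 and 11 have small numbers, so the first line of (1) remains refuted. This excludes all other relations. □

## 4 Further Consequences

### 4.1 Exact Local Search

A neighborhood is exact if every local optimum is global. An exact neighborhood that can be searched in polynomial time makes a linear 0/1-problem polynomial-time solvable [20, 21]. Lemmata 10 and 11 show that this principle does not extend to space.

**Corollary 16.** *There is a linear 0/1-problem with a known feasible solution and an exact neighborhood that can be searched in logarithmic space, but whose decision problem is P-complete.*

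### 4.2 The Choice of Norm

For sequential computation, it does not matter whether inverse optimization uses the 1-norm or the ∞-norm [20]. In parallel it does.

**Proposition 17.** *Under Assumption 1, none of the 15 problems solves inverse optimization in the 1-norm in parallel.*

*Proof.* Take the family of Lemma 9, with $x=0$ and $c=-\mathbf 1$. It suffices to consider $d=c+u$ with $u\ge0$. The optimal distance is

$$\min\{\mathbf 1u:\ u\ge0,\ uA\ge\mathbf 1A\}=\max\{\mathbf 1A\lambda:\ \lambda\ge0,\ A\lambda\le\mathbf 1\}.$$

It equals $n$ if and only if $A\lambda=\mathbf 1$ has a nonnegative solution. So the problem is P-hard on this family, which excludes 13 oracles. Since it solves VER, Lemma 8 excludes SEP and PSEP. □

Theorem 1 concerns one oracle at a time. We do not know whether optimization and primal separation together solve separation in parallel. Nor do we know whether the three oracle bounds of Section 3.4 have explicit counterparts, such as a family on which DEC is in NC and EVA is P-hard.
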